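\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[left=24mm,right=24mm,top=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\braket}[2]{\langle #1\vert #2\rangle}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\mch}{\mathcal H}
\newcommand{\mcg}{\mathcal G}
\newcommand{\mcs}{\mathcal S}
\newcommand{\mcm}{\mathcal M}
\newcommand{\mco}{\mathcal O}
\newcommand{\id}{\mathds 1}
\newcommand{\mg}{\mathsf{MG}(n)}
\newcommand{\ad}{^{\dagger}}
\newcommand{\ts}{^{\otimes 2}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\vac}{\varnothing}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

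\title[Fermionic Gaussianity testing from a minimum principle]{Mode-independent fermionic Gaussianity testing\\ follows from a minimum principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Whether a pure $n$-mode state is fermionic Gaussian, or $\eps$-far from every such state, can be decided with failure probability $\delta$ from $\Theta(\eps^{-2}\log(1/\delta))$ copies, independently of $n$. The known proofs move the unknown state all the way to the Gaussian family, either one mode at a time or along a gradient flow controlled by a three-copy spectral gap. Here we give a short proof that does neither. A single second derivative shows that the rejection probability of the Bell sampling test has no local minimum with value strictly between zero and one. Among the states of Gaussian fidelity at most $1/2$, the hardest to reject can therefore be taken to have fidelity exactly $1/2$, where a direct calculation applies. The proof is self-contained, needs no assumption on parity, and recovers the known rejection probability $\eps^2/8$. The same argument handles Slater determinants.
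\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
A property tester receives copies of an unknown quantum state and must decide whether it lies in a prescribed family or is far from it~\cite{montanaro}. For a few structured families, such as product states~\cite{harrow} and stabiliser states~\cite{gross}, the number of copies needed does not grow with the size of the system. The pure fermionic Gaussian states, which are the states prepared by classically simulable matchgate circuits~\cite{terhal,jozsa}, have recently joined this list. Our purpose is to give an elementary proof of that result.

The natural test goes back to Bravyi~\cite{bravyi}. With $c_1,\dots,c_{2n}$ the Majorana operators, one measures $\Lambda=\sum_a c_a\ot c_a$ on two copies of the state and accepts on the outcome zero. This can be done by Bell sampling~\cite{tarabunga,haug}, and it never rejects a Gaussian state. The difficulty is to show that a state at trace distance $\eps$ from the family is rejected often enough. After a sequence of bounds polynomial in $n$~\cite{bittel,tarabunga,haug}, of which the best was $\mco(n/\eps^2)$ copies, four concurrent works~\cite{west,rad,iyer,briet} proved that $\mco(\eps^{-2})$ copies suffice.

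Their proofs are of two kinds. West and Larocca~\cite{west} first bound the rejection probability below by $F(1-F)/2$, where $F$ is the Gaussian fidelity. To deal with small $F$, they construct a path from the state to the family by induction on the modes. Each stage finds a suitable occupation measurement, compares the tests on $n$ and $n-1$ modes, and interpolates to a conditional state. States of indefinite parity are then treated separately. Yaghubi Rad et al.~\cite{rad}, Iyer et al.~\cite{iyer} and Bri\"et et al.~\cite{briet} instead pass to three copies and prove a spectral gap for the symmetrised test. They convert the gap into a lower bound on the gradient of the rejection probability, and then show that the gradient flow converges along a short trajectory. In the economical version of Ref.~\cite{briet}, the gap comes from an action of $\mathrm{SO}(3)$ and the spectrum of the Kac walk.

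Our argument looks at just one state: the one that is hardest to reject among those with $F\leq1/2$. If it has $F=1/2$, the bound $F(1-F)/2$ applies. Otherwise it is a local minimum of the rejection probability, and a few lines of calculus show that there are no local minima with value strictly between zero and one (Lemma~\ref{lem:min}). This observation replaces the induction, the path and the parity reduction of Ref.~\cite{west}, and it requires no third copy, spectral gap or flow.

The closest earlier work is Ref.~\cite{west}. The bound $F(1-F)/2$ and the witness vectors behind it are due to its authors; we give a condensed proof that covers all parities at once. They also use the identity~\eqref{eq:bellcasimir}, in an equivalent form, to select their occupation measurement. The device of summing second variations over a family of symmetry directions is borrowed from the work of Lawson and Simons on minimal submanifolds~\cite{lawson}. We state the minimum principle in general in Section~\ref{sec:gen}, and apply it to Gaussian states in Section~\ref{sec:fg} and to Slater determinants in Section~\ref{sec:sd}.

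\section{The general case}\label{sec:gen}
Let $\mch$ be a finite-dimensional Hilbert space, whose unit vectors we call states, and let $\mcm$ be a compact set of states that spans $\mch$. The fidelity with $\mcm$ and the trace distance to $\mcm$ are
\begin{equation*}
 F_\mcm(\psi)=\max_{g\in\mcm}\,\lvert\braket g\psi\rvert^2,\qquad d_\mcm(\psi)=\sqrt{1-F_\mcm(\psi)}.
\end{equation*}
The function $F_\mcm$ is continuous, and it is strictly positive because $\mcm$ spans $\mch$. A positive semidefinite operator $L$ on $\mch\ot\mch$ defines a two-copy test $\{P,Q\}$, in which the accepting element $P$ projects onto $\ker L$ and $Q=\id-P$ projects onto the range of $L$. The rejection probability is $r(\psi)=\|Q\ket\psi\ts\|^2$. We need only one structural property of $L$.

\begin{defn}\label{def:casimir}
The operator $L\geq0$ is of \textit{Casimir type} if there are Hermitian operators $X_1,\dots,X_m$ on $\mch$ and a real number $\kappa$ such that each $A_\mu=X_\mu\ot\id+\id\ot X_\mu$ commutes with $L$, and
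\begin{equation}\label{eq:casimir}
 \sum_{\mu=1}^m A_\mu^2=\kappa\id-L.
\end{equation}
\end{defn}

\begin{lem}\label{lem:min}
If $L$ is of Casimir type and $\ket\psi$ is a local minimum of $r$ on the unit sphere of $\mch$, then $r(\psi)\in\{0,1\}$.
\end{lem}
\begin{proof}
Put $r_0=r(\psi)$ and $H=Q-r_0\id$. Write $\ev{\,\cdot\,}$ for expectation values in $\ket\psi\ts$, so that $\ev H=0$. Fix $\mu$, and for real $t$ let $\ket{\psi_t}=e^{tX_\mu}\ket\psi$. Then $\ket{\psi_t}\ts=e^{tA_\mu}\ket\psi\ts$. Since $A_\mu$ commutes with $L$, and hence with $H$,
\begin{equation*}
 \ev{He^{2tA_\mu}}=\bra{\psi_t}\ts H\ket{\psi_t}\ts=\|\psi_t\|^4\,\big[r(\psi_t/\|\psi_t\|)-r_0\big].
\end{equation*}
The right-hand side vanishes at $t=0$ and is nonnegative nearby, so its second derivative at zero is nonnegative. That is, $\ev{HA_\mu^2}\geq0$. Summing over $\mu$, and using Eq.~\eqref{eq:casimir} and $QL=L$, we get
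\begin{equation*}
 0\leq\kappa\ev H-\ev{HL}=-(1-r_0)\ev L.
\end{equation*}
As $L\geq0$, either $r_0=1$ or $L\ket\psi\ts=0$. In the second case $r_0=0$.
\end{proof}

A lower bound on $r$ that degenerates at small fidelity can now be upgraded to one that does not.

\begin{thm}\label{thm:general}
Let $L$ be of Casimir type, and suppose that for some $0<c\leq1$ all states satisfy
\begin{equation}\label{eq:local}
 r(\psi)\geq cF_\mcm(\psi)(1-F_\mcm(\psi)).
\end{equation}
Then all states satisfy $r(\psi)\geq c\,d_\mcm(\psi)^2/4$. In particular, a state with $d_\mcm(\psi)\geq\eps$ passes $\lceil4c^{-1}\eps^{-2}\log(1/\delta)\rceil$ independent rounds of the test with probability at most $\delta$.
\end{thm}
\begin{proof}
For $F_\mcm(\psi)\geq1/2$ the bound follows directly from Eq.~\eqref{eq:local}. It remains to show that $r\geq c/4$ on the compact set of states with $F_\mcm\leq1/2$, which we may assume is nonempty. Let $\ket{\psi_*}$ minimise $r$ on this set. If $F_\mcm(\psi_*)=1/2$, then $r(\psi_*)\geq c/4$ by Eq.~\eqref{eq:local}. If $F_\mcm(\psi_*)<1/2$, then $\ket{\psi_*}$ is an interior point of the set, and so a local minimum of $r$ on the sphere. Since $F_\mcm(\psi_*)>0$, Eq.~\eqref{eq:local} gives $r(\psi_*)>0$, and Lemma~\ref{lem:min} forces $r(\psi_*)=1\geq c/4$.

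Finally, a state with $d_\mcm(\psi)\geq\eps$ passes $R$ rounds with probability at most $(1-c\eps^2/4)^R\leq e^{-Rc\eps^2/4}$.
\end{proof}

\section{Fermionic Gaussianity testing}\label{sec:fg}
Let $\mch_n$ be the Fock space of $n$ modes, with annihilation operators $a_1,\dots,a_n$ and occupation basis $\{\ket K:K\subseteq[n]\}$. The vacuum is $\ket\vac$, and we write $\psi_K=\braket K\psi$ and $\ket{S,T}=\ket S\ot\ket T$. The Majoranas $c_{2j-1}=a_j+a_j\ad$ and $c_{2j}=-i(a_j-a_j\ad)$ are Hermitian, square to the identity, and anticommute with each other. The rotations
\begin{equation*}
 R_{ab}(\vartheta)=\exp(-\vartheta c_ac_b/2)=\cos(\vartheta/2)\id-\sin(\vartheta/2)\,c_ac_b,\qquad a<b,
\end{equation*}
generate the matchgate group $\mg\cong\operatorname{Spin}(2n)$. Adjoining $c_1$ gives the compact group $G=\mg\cup\mg c_1$, and the pure Gaussian states, of both parities, form the orbit $\mcg=\{U\ket\vac:U\in G\}$. Since $G$ contains every $c_a$, every $\ket K$ is Gaussian, so $\mcg$ spans $\mch_n$.

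The Bell test is the test defined by $L=\Lambda^2$, where
\begin{equation*}
 \Lambda=\sum_{a=1}^{2n}c_a\ot c_a=2\sum_{j=1}^nh_j,\qquad h_j=a_j\ot a_j\ad+a_j\ad\ot a_j.
\end{equation*}
Each generator of $G$ conjugates the Majoranas by a real orthogonal matrix, so $U\ot U$ commutes with $\Lambda$ for all $U\in G$. Thus $r$, like $F_\mcg$, is invariant under $G$. As $\Lambda\ket{\vac,\vac}=0$, Gaussian states are always accepted.

A tester receives copies of a pure state that is promised either to be Gaussian or to satisfy $d_\mcg(\psi)\geq\eps$, and may measure them collectively and adaptively. The following is the main theorem of Ref.~\cite{west}, with its constants written out.

\begin{thm}\label{thm:main}
Let $n\geq1$ and $0<\eps,\delta<1/2$. The Bell test rejects every pure $n$-mode state with probability $r(\psi)\geq d_\mcg(\psi)^2/8$. Consequently, Gaussianity can be tested with failure probability at most $\delta$, and without ever rejecting a Gaussian state, using $2\lceil8\eps^{-2}\log(1/\delta)\rceil$ copies. Conversely, every tester with failure probability at most $\delta$ needs at least
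\begin{equation}\label{eq:lower}
 \frac{3}{4\eps^2}\log\frac1{4\delta(1-\delta)}\ \text{ copies,}\qquad\text{and at least }\ \frac{3}{4\eps^2}\log\frac1\delta\ \text{ if it never rejects a Gaussian state.}
\end{equation}
The sample-complexity is therefore $\Theta(\eps^{-2}\log(1/\delta))$, independently of $n$.
\end{thm}

For testers with two-sided error, the last sentence carries the usual convention that $\delta$ is bounded away from $1/2$. This is unavoidable: if such a tester also rejects at random with probability $\delta$, then $\lceil8\eps^{-2}\log((1-\delta)/\delta)\rceil$ rounds suffice.

\begin{proof}
There are three steps. We establish Eq.~\eqref{eq:local} with $c=1/2$, check that $\Lambda^2$ is of Casimir type, and apply Theorem~\ref{thm:general}.

\medskip\noindent
\textit{Step 1.} We prove the following bound, using the witness vectors of Ref.~\cite{west}.

\begin{lem}\label{lem:local}
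Every pure $n$-mode state satisfies $r(\psi)\geq F(1-F)/2$, where $F=F_\mcg(\psi)$.
\end{lem}

By invariance under $G$, we may assume that the vacuum is a closest Gaussian state, so that $|\psi_\vac|^2=F$. For $S=\{i,j\}$ with $i<j$, every unit vector in the span of $\ket\vac$ and $\ket S$ is Gaussian: up to a global phase, it is $R_{2j-1,2j}(\varphi)R_{2i-1,2j-1}(\vartheta)\ket\vac$ for suitable angles. Hence $|\psi_\vac|^2+|\psi_S|^2\leq F$, and so
\begin{equation}\label{eq:nopairs}
 \psi_S=0\quad\text{whenever }|S|=2.
\end{equation}

The $h_j$ commute with each other, because the $c_a\ot c_a$ do. If $j$ lies in exactly one of $S$ and $T$, then $h_j$ acts on $\ket{S,T}$ by moving $j$ to the other set, up to a sign, and $h_j^2$ acts as the identity. Otherwise $h_j\ket{S,T}=0$. For a set $K$ of size $k\notin\{0,2\}$, expanding $\Lambda^2=4\sum_{i,j}h_ih_j$ therefore gives
\begin{equation}\label{eq:witness}
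 \ket{w_K}:=\frac{\Lambda^2}{4k}\big(\ket{\vac,K}+\ket{K,\vac}\big)
 =\ket{\vac,K}+\ket{K,\vac}+\frac2k\sum_{S\subseteq K,\ |S|=2}\big(\pm\ket{S,K\setminus S}\pm\ket{K\setminus S,S}\big),
\end{equation}
with signs that will not matter. These vectors lie in the range of $Q$. They are pairwise orthogonal, since $\ket{w_K}$ involves only basis vectors $\ket{S,T}$ with $S\cup T=K$.

If $k\neq4$, the basis vectors displayed in Eq.~\eqref{eq:witness} are distinct, and $\|w_K\|^2=2+\frac8{k^2}\binom k2<6$. If $k=4$, the terms of the sum merge in pairs, leaving six coefficients of modulus at most one. In both cases $\|w_K\|^2\leq8$. Moreover, Eq.~\eqref{eq:nopairs} gives $\braket{w_K}{\psi\ts}=2\psi_\vac\psi_K$. Bessel's inequality now yields
\begin{equation*}
 r(\psi)=\|Q\ket\psi\ts\|^2\geq\sum_{|K|\neq0,2}\frac{\lvert\braket{w_K}{\psi\ts}\rvert^2}{\|w_K\|^2}\geq\frac F2\sum_{|K|\neq0,2}|\psi_K|^2=\frac{F(1-F)}2,
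\end{equation*}
which proves Lemma~\ref{lem:local}.

\medskip\noindent
\textit{Step 2.} In Definition~\ref{def:casimir}, take the Hermitian operators $X_{ab}=ic_ac_b$ with $a<b$. Each $A_{ab}$ commutes with $\Lambda$, because $e^{i\vartheta A_{ab}/2}=R_{ab}(\vartheta)\ts$ does. Also,
\begin{equation*}
 A_{ab}^2=2\id-2\,c_ac_b\ot c_ac_b,\qquad \Lambda^2=2n\id+2\sum_{a<b}c_ac_b\ot c_ac_b.
\end{equation*}
Summing the first identity over the $n(2n-1)$ pairs $a<b$, we obtain
\begin{equation}\label{eq:bellcasimir}
 \sum_{a<b}A_{ab}^2=4n^2\id-\Lambda^2.
\end{equation}
So $\Lambda^2$ is of Casimir type.

\medskip\noindent
\textit{Step 3.} Theorem~\ref{thm:general} applies with $c=1/2$ and gives $r(\psi)\geq d_\mcg(\psi)^2/8$. The tester runs $\lceil8\eps^{-2}\log(1/\delta)\rceil$ rounds of the Bell test and accepts if all of them accept.

\medskip
Optimality is a standard comparison of two states. Let $\ket\phi=\sqrt{1-\eps^2}\ket\vac+\eps\ket{\{1\}}$. Every Gaussian state has definite parity, so $F_\mcg(\phi)=\max\{1-\eps^2,\eps^2\}$ and $d_\mcg(\phi)=\eps$. (For $n\geq4$, Lemma~\ref{lem:hard} in the appendix gives a state of even parity that serves equally well.) A tester using $N$ copies is described by an accepting operator $0\leq E\leq\id$, and must distinguish $\ket\vac^{\ot N}$ from $\ket\phi^{\ot N}$. These states have squared overlap $s=(1-\eps^2)^N$. Their acceptance probabilities differ by at most their trace distance $\sqrt{1-s}$, so $1-2\delta\leq\sqrt{1-s}$, that is, $s\leq4\delta(1-\delta)$. If the vacuum is accepted with certainty, then $E\geq(\ket\vac\bra\vac)^{\ot N}$, and so $s\leq\delta$. Since $-\log(1-\eps^2)\leq4\eps^2/3$ for $\eps\leq1/2$, these two inequalities give Eq.~\eqref{eq:lower}.
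\end{proof}

\section{Slater determinant testing}\label{sec:sd}
The second application of Ref.~\cite{west} simplifies in the same way. Let $\mch$ be the $\eta$-particle subspace of $\mch_n$, spanned by the $\ket K$ with $|K|=\eta$. The Slater determinants form the orbit $\mcs$ of $\ket I$, where $I=\{1,\dots,\eta\}$, under single-particle changes of basis in $\mathrm U(n)$. This orbit is compact and contains every such $\ket K$. The test accepts on the kernel of $B=\sum_ja_j\ot a_j\ad$. With $E_{ij}=a_i\ad a_j$, the anticommutation relations give
\begin{equation}\label{eq:BB}
 B\ad B=\eta\id-\sum_{i,j}E_{ij}\ot E_{ji}\qquad\text{on }\mch\ot\mch.
\end{equation}
The operator $B$ is invariant under a common change of single-particle basis on the two copies, and it annihilates $\ket{I,I}$. Hence $r$ is $\mathrm U(n)$-invariant and Slater determinants are always accepted.

\begin{thm}\label{thm:slater}
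This test rejects every pure $\eta$-particle state with probability $r(\psi)\geq d_\mcs(\psi)^2/6$. For $0<\eps,\delta<1/2$, Slater determinants can therefore be tested using $2\lceil6\eps^{-2}\log(1/\delta)\rceil$ copies. If $2\leq\eta\leq n-2$, the lower bounds of Eq.~\eqref{eq:lower} also hold for this problem.
\end{thm}
\begin{proof}
The analogue of Step 1 is the following bound of Ref.~\cite{west}, which we reprove in Appendix~\ref{app}.

\begin{lem}\label{lem:slater}
Every pure $\eta$-particle state satisfies $r(\psi)\geq2F(1-F)/3$, where $F=F_\mcs(\psi)$.
\end{lem}

For Step 2, let $\{x_\mu\}$ be a Hilbert--Schmidt orthonormal basis of the Hermitian $n\times n$ matrices, and put $X_\mu=\sum_{i,j}(x_\mu)_{ij}E_{ij}$. These operators generate the action of $\mathrm U(n)$, so the $A_\mu$ commute with $B\ad B$. The completeness relation $\sum_\mu(x_\mu)_{ij}(x_\mu)_{kl}=\delta_{il}\delta_{jk}$ gives
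\begin{equation*}
 \sum_\mu X_\mu\ot X_\mu=\eta\id-B\ad B,\qquad \sum_\mu X_\mu^2=\sum_{i,j}E_{ij}E_{ji}=\eta(n-\eta+1)\id.
\end{equation*}
Thus $\sum_\mu A_\mu^2=2\eta(n-\eta+2)\id-2B\ad B$, and $L=2B\ad B$ is of Casimir type. Theorem~\ref{thm:general} with $c=2/3$ gives the upper bound. For the lower bounds, repeat the last paragraph of the proof of Theorem~\ref{thm:main} with $\ket I$ and the state of Lemma~\ref{lem:hard}(b).
\end{proof}

\section{Discussion}
We have seen that the passage from a local to a global soundness bound takes only a second derivative, evaluated at the state that is hardest to reject. The number of modes enters that calculation through the constant $\kappa$, which multiplies $\ev H=0$ and drops out.

The hypothesis of Lemma~\ref{lem:min} is not special to fermions. In an irreducible unitary representation of a compact connected Lie group, take the $X_\mu$ to be the Hermitian generators associated with an orthonormal basis of the Lie algebra. Then $\sum_\mu A_\mu^2$ is the two-copy Casimir operator. Its top eigenspace is spanned by the tensor squares of the states in the highest-weight orbit; see Sugita~\cite{sugita}, who used this operator to identify the \emph{global} maxima of the corresponding acceptance probability. Taking $\kappa$ to be the top eigenvalue, we see that Theorem~\ref{thm:general} applies to every such orbit as soon as Eq.~\eqref{eq:local} is known. This bears on the question, raised in Ref.~\cite{west}, of how widely the method there applies: for highest-weight orbits, only the local bound has to be checked.

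Our argument does rely on the existence of a minimiser. It therefore does not cover the infinite-dimensional bosonic families treated by the gradient flow in Refs.~\cite{rad,iyer,briet}. It would be interesting to know whether an approximate minimiser could be used there instead.

\begin{thebibliography}{99}
\bibitem{montanaro} A.~Montanaro and R.~de Wolf, ``A survey of quantum property testing,'' \emph{Theory of Computing, Graduate Surveys} 7 (2016).
\bibitem{harrow} A.~W.~Harrow and A.~Montanaro, ``Testing product states, quantum Merlin--Arthur games and tensor optimization,'' \emph{J. ACM} 60, 3 (2013).
\bibitem{gross} D.~Gross, S.~Nezami, and M.~Walter, ``Schur--Weyl duality for the Clifford group with applications: property testing, a robust Hudson theorem, and de Finetti representations,'' \emph{Commun. Math. Phys.} 385, 1325 (2021).
\bibitem{terhal} B.~M.~Terhal and D.~P.~DiVincenzo, ``Classical simulation of noninteracting-fermion quantum circuits,'' \emph{Phys. Rev. A} 65, 032325 (2002).
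\bibitem{jozsa} R.~Jozsa and A.~Miyake, ``Matchgates and classical simulation of quantum circuits,'' \emph{Proc. R. Soc. A} 464, 3089 (2008).
\bibitem{bravyi} S.~Bravyi, ``Lagrangian representation for fermionic linear optics,'' \emph{Quantum Inf. Comput.} 5, 216 (2005).
\bibitem{tarabunga} P.~S.~Tarabunga, ``Fermionic non-Gaussianity via Bell sampling: monotones and efficient quantum algorithms,'' arXiv:2606.05066 (2026).
\bibitem{haug} T.~Haug, X.~Turkeshi, and P.~Sierant, ``Practical tests and witnesses of fermionic non-Gaussianity,'' arXiv:2605.26218 (2026).
\bibitem{bittel} L.~Bittel, A.~A.~Mele, J.~Eisert, and L.~Leone, ``Optimal trace-distance bounds for free-fermionic states: testing and improved tomography,'' \emph{PRX Quantum} 6, 030341 (2025).
\bibitem{west} M.~West and M.~Larocca, ``Fermionic Gaussianity can be tested with mode-independent sample-complexity,'' arXiv:2610.02050 (2026).
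\bibitem{rad} M.~Yaghubi Rad, R.~Puig, S.~Hassanandani, L.~Coffman, J.~Eisert, C.~Bravo-Prieto, and A.~A.~Mele, ``Testing quantum Gaussianity with constant sample complexity,'' arXiv:2609.40270 (2026).
\bibitem{iyer} V.~Iyer, B.~O'Gorman, O.~Parekh, K.~Thompson, and A.~Zhao, ``Optimal testing of fermionic and bosonic Gaussian states,'' arXiv:2609.39113 (2026).
\bibitem{briet} J.~Bri\"et, D.~Castro-Silva, M.~Walter, and F.~Witteveen, ``Testing bosonic and fermionic Gaussian states with a constant number of copies,'' arXiv:2610.06794 (2026).
\bibitem{lawson} H.~B.~Lawson and J.~Simons, ``On stable currents and their application to global problems in real and complex geometry,'' \emph{Ann. of Math.} 98, 427 (1973).
\bibitem{sugita} A.~Sugita, ``Proof of the generalized Lieb--Wehrl conjecture for integer indices larger than one,'' \emph{J. Phys. A} 35, L621 (2002), arXiv:nlin/0208007.
\end{thebibliography}

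\appendix
\section{Remaining calculations}\label{app}
This appendix contains the two calculations deferred above. Neither is needed for Theorem~\ref{thm:main} as stated.

\begin{proof}[Proof of Lemma~\ref{lem:slater}]
By invariance, we may take $\ket I$ to be a closest Slater determinant, so that $|\psi_I|^2=F$. If $|I\setminus S|=1$, then every unit vector in the span of $\ket I$ and $\ket S$ is a Slater determinant, obtained by rotating one orbital. As in Eq.~\eqref{eq:nopairs}, it follows that $\psi_S=0$ for all such $S$.

Now let $\ell=|I\setminus K|\geq2$. By Eq.~\eqref{eq:BB},
\begin{equation*}
 \ket{w_K}:=\frac{B\ad B}{\ell}\big(\ket{I,K}+\ket{K,I}\big)=\ket{I,K}+\ket{K,I}+\frac1\ell\sum_{(S,T)}\big(\pm\ket{S,T}\pm\ket{T,S}\big).
\end{equation*}
Here $(S,T)$ runs over the $\ell^2$ pairs obtained from $(I,K)$ by exchanging an element of $I\setminus K$ with an element of $K\setminus I$. In particular $|I\setminus S|=1$, so $\braket{w_K}{\psi\ts}=2\psi_I\psi_K$.

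The vectors $\ket{w_K}$ lie in the range of $Q$. They are pairwise orthogonal, because in every term the multiset union of the two labels is that of $I$ and $K$, which determines $K$. For $\ell\geq3$ the displayed basis vectors are distinct, and $\|w_K\|^2=4$. For $\ell=2$ the terms of the sum merge in pairs, leaving four coefficients of modulus at most one, so $\|w_K\|^2\leq6$. By Bessel's inequality,
\begin{equation*}
 r(\psi)\geq\frac{4F}6\sum_{|I\setminus K|\geq2}|\psi_K|^2=\frac{2F(1-F)}3.\qedhere
\end{equation*}
\end{proof}

The hard instances below are the usual ones~\cite{west,iyer}. Their distance from the family can be read off from the witness vectors.

\begin{lem}\label{lem:hard}
Suppose that either \textup{(a)} $\mcm=\mcg$, $I=\vac$ and $|K|=4$, or \textup{(b)} $\mcm=\mcs$, $I=\{1,\dots,\eta\}$, $|K|=\eta$ and $|I\setminus K|=2$. For $0<\eps<1/2$, the state $\ket\phi=\sqrt{1-\eps^2}\ket I+\eps\ket K$ satisfies $d_\mcm(\phi)=\eps$.
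\end{lem}
\begin{proof}
In both cases $\ket{w_K}=\ket{I,K}+\ket{K,I}+\sum_S\lambda_S\ket{S,S'}$ with $|\lambda_S|\leq1$. Here $S$ runs over a collection of sets other than $I$ and $K$, and $S\mapsto S'$ permutes this collection. Any $\ket g\in\mcm$ is accepted with certainty, so $\braket{w_K}{g\ts}=0$. By the Cauchy--Schwarz inequality,
\begin{equation*}
 2|g_Ig_K|\leq\sum_S|g_Sg_{S'}|\leq\sum_S|g_S|^2\leq1-|g_I|^2-|g_K|^2.
\end{equation*}
Thus $|g_I|+|g_K|\leq1$, and so $\lvert\braket g\phi\rvert\leq\sqrt{1-\eps^2}$. Equality holds for $\ket g=\ket I$.
\end{proof}

\end{document}
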